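# The sharp gap between the Elastic Net uncertainty set and the sum of the LASSO and Ridge sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Under Euclidean loss, the LASSO is min–max robust against design perturbations with bounded columns, and Ridge regression against perturbations with bounded spectral norm. We ask whether every perturbation in the uncertainty set of the Elastic Net is a sum of one perturbation of each kind. With $n\ge2$ observations and $p\ge2$ covariates, the answer is negative. We determine the factor by which the two summands must be enlarged, up to $1+o(1)$, in every regime in which it diverges. Its largest value is asymptotically $\frac12(p/\log p)^{1/4}$ for given $p$, and $\sqrt{n/(2\log n)}$ for given $n$. The gap matters in sparse high-dimensional linear mixed models with known variance ratios and a well-conditioned design. For effects of equal size and Gaussian measurement errors whose variance vanishes slowly, the Elastic Net can be consistent while its uncertainty set contains the errors. It cannot be consistent if the sum of the LASSO and Ridge sets has to contain them.

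**Keywords** Elastic Net · Matrix splitting · Measurement errors · Uncertainty sets

## 1 Introduction

Covariates in a regression model are often recorded with errors about which little is known. Min–max robustification deals with them by minimizing the largest loss over a set of design perturbations. For suitable sets, the result is a regularized regression problem. The set then tells the analyst which errors a given penalty accounts for.

Two cases are well understood. Bounding the spectral norm of the perturbation leads to Ridge regression (El Ghaoui and Lebret 1997). Bounding the length of each column leads to the LASSO (Xu et al. 2010). For the Elastic Net (Zou and Hastie 2005), the literature offers two descriptions. Bertsimas and Copenhaver (2018) obtain it by adding a feature-wise perturbation to a global one. The largest set of this kind is

$$\mathbb S(\varphi_1,\varphi_2)=\Big\{E+F:\ E,F\in\mathbb R^{n\times p},\ \max_i\|E_i\|_2\le\varphi_1,\ \|F\|_{op}\le\varphi_2\Big\},\tag{1}$$

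where $E_i$ is the $i$-th column of $E$ and $\|\cdot\|_{op}$ is the spectral norm. The generalized equivalence of Burgard et al. (2021) yields instead

$$\mathbb U(\varphi_1,\varphi_2)=\big\{\Delta\in\mathbb R^{n\times p}:\ \|\Delta\gamma\|_2\le\varphi_1\|\gamma\|_1+\varphi_2\|\gamma\|_2\ \text{ for all }\gamma\in\mathbb R^p\big\}.\tag{2}$$

These authors regard (2) as a combination of the LASSO and Ridge bounds, and remark that its meaning is hard to see. This suggests a question that, to our knowledge, has not been asked. Are (1) and (2) the same set, and if not, how far apart are they? For given radii, both produce the same estimator. However, error bounds such as those of Burgard et al. (2021) need radii large enough for the set to contain the actual errors. The choice of set thus determines how strongly one must regularize.

Related objects occur in sparse matrix factorization. The set (2) is the dual unit ball of a decomposition norm of Bach et al. (2008), and is close to a ball of the sparse operator norm used by Richard et al. (2014). Sums of norms are known to be statistically suboptimal for matrices that are both sparse and of low rank (Oymak et al. 2015). Gaussian matrices are known to defeat semidefinite relaxations of sparse principal component analysis (Krauthgamer et al. 2015). These results make a gap between (1) and (2) plausible, but they do not determine its worst-case size.

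We determine that size asymptotically, including the logarithmic factor and the leading constant, as a function of $n$, $p$ and $\varphi_2/\varphi_1$. The main step is an upper bound showing that no matrix is asymptotically harder to split than a suitable block of Gaussian noise. It rests on a splitting criterion that involves only the lengths of projected columns. We then show that the gap can decide whether a min–max estimator whose uncertainty set contains the errors is consistent.

Section 2 compares the two sets. Section 3 treats error bounds in the linear mixed model (LMM), and Sect. 4 treats consistency. Section 5 concludes. All proofs are given in Appendices 1 to 7.

## 2 The uncertainty set of the Elastic Net

### 2.1 The splitting constant

Write $h(\beta)=\varphi_1\|\beta\|_1+\varphi_2\|\beta\|_2$ and $x_+=\max\{x,0\}$. The Frobenius norm is $\|\cdot\|_F$, and logarithms are natural. The triangle inequality gives $\mathbb S\subseteq\mathbb U$. For a unit vector $u$ and $\beta\ne0$, the matrix $u(\varphi_1\operatorname{sign}(\beta)+\varphi_2\beta/\|\beta\|_2)'$ lies in $\mathbb S$ and maps $\beta$ to $h(\beta)u$. Hence

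$$\max_{\Delta\in\mathbb S}\|z+\Delta\beta\|_2=\max_{\Delta\in\mathbb U}\|z+\Delta\beta\|_2=\|z\|_2+h(\beta)\qquad\text{for all }z,\beta.\tag{3}$$

Taking $z=0$ shows that $\mathbb U$ is the largest set with this property. The same argument shows that $\mathbb S$ contains every sum of a set generating the penalty $\varphi_1\|\cdot\|_1$ and a set generating $\varphi_2\|\cdot\|_2$.

We shall use the soft-thresholding identity

$$\max_{\|\gamma\|_2\le1}\big(z'\gamma-a\|\gamma\|_1\big)=\Big(\sum_i(|z_i|-a)_+^2\Big)^{1/2},\qquad a\ge0,\tag{4}$$

familiar from Journée et al. (2010). Applied to $z=\Delta'u$, it gives

$$\Delta\in\mathbb U(\varphi_1,\varphi_2)\iff\sum_{i=1}^p(|u'\Delta_i|-\varphi_1)_+^2\le\varphi_2^2\quad\text{for all unit vectors }u.\tag{5}$$

For $\varphi_1,\varphi_2>0$, put $k=(\varphi_2/\varphi_1)^2$. This number acts as a sparsity level. If $k\le p$ is an integer, any $k$ columns of a matrix in $\mathbb U$ have spectral norm at most $2\varphi_2$. Conversely, a matrix lies in $\mathbb U$ if every choice of $k$ columns has spectral norm at most $\varphi_2$ (Needell and Tropp 2009, Proposition 3.5).

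Define the *splitting constant*

$$C(n,p,k)=\min\{c>0:\ \mathbb U(\varphi_1,\varphi_2)\subseteq\mathbb S(c\varphi_1,c\varphi_2)\}.$$

By scaling, it depends on the radii only through $k$. It is nondecreasing in $n$ and $p$, since a matrix can be padded with zeros and a splitting can be restricted to a submatrix. In dual terms, $C$ is the best constant in the inequality

$$\inf\Big\{\sum_l\|u_l\|_2\,h(\gamma_l):\ M=\sum_lu_l\gamma_l'\Big\}\le C\Big(\varphi_1\sum_i\|M_i\|_2+\varphi_2\|M\|_*\Big).$$

The left side is the decomposition norm of Bach et al. (2008). The right side combines the group LASSO penalty with the nuclear norm $\|\cdot\|_*$.

**Proposition 1** *For all $n,p\ge1$ and $k>0$,*

$$1\le C(n,p,k)\le\min\big\{\sqrt n,\ 1+\sqrt k,\ 1+\sqrt{p/k}\big\}.$$

*Moreover, $C(n,p,k)=1$ if and only if $n=1$ or $p=1$.*

Appendix 1 contains the proof. The sets therefore differ already for two observations and two covariates, whatever the positive radii.

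### 2.2 A splitting criterion and a Gaussian bound

Condition (5) tests a matrix along lines. To decide whether the matrix splits, we test it on subspaces of every dimension.

**Proposition 2** *Let $a,t\ge0$. If*

$$\sum_{i=1}^p\big(\|P\Delta_i\|_2^2-a^2\big)_+\le t^2\operatorname{rank}(P)\tag{6}$$

*for every orthogonal projection $P$ of $\mathbb R^n$, then $\Delta\in\mathbb S(a,t)$. Conversely, every $\Delta\in\mathbb S(a/\sqrt2,t/\sqrt2)$ satisfies (6).*

The proof is in Appendix 2. The criterion resembles Hall's marriage condition, in that no subspace may carry more excess than its dimension allows. The sufficient direction loses no constant, which is what allows a sharp result below.

Matrices that are hard to split come from Gaussian noise. The next lemma is a variant of a standard comparison argument (Gordon 1985; Raskutti et al. 2011). We prove it in Appendix 3 because we need its constants.

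**Lemma 1** *Let $G\in\mathbb R^{n\times p}$ have independent standard normal entries, and let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|_{op}\le1$. For $a,t\ge0$, with probability at least $1-e^{-t^2/2}$,*

$$AG\in\mathbb U\big(a,\ \|A\|_F+\sqrt p\,e^{-a^2/4}+t\big).$$

In contrast, the triangle inequality for the Frobenius norm gives

$$\Delta\in\mathbb S(\varphi_1,\varphi_2)\quad\Longrightarrow\quad\|\Delta\|_F\le\varphi_1\sqrt p+\varphi_2\sqrt n.\tag{7}$$

### 2.3 The size of the gap

We can now state the main result.

**Theorem 1** *Let $N=\min\{n,k,p/k\}$ and $L=\log N$. As $N\to\infty$,*

$$C(n,p,k)=\frac{1+o(1)}{\max\big\{\sqrt{1/k},\ \sqrt{2L/n}\big\}+\sqrt{2Lk/p}},\tag{8}$$

*where the $o(1)$ term is uniform in $n$, $p$ and $k$.*

Appendix 4 contains the proof. The denominator in (8) is at most $\sqrt{8L/N}$ for large $N$, while Proposition 1 gives $C\le1+\sqrt N$. Hence $C\to\infty$ exactly when $N\to\infty$, and the theorem covers every sequence along which the gap diverges. Optimizing (8) gives the worst cases, as shown in Appendix 5.

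**Corollary 1** *As $p\to\infty$ and $n\to\infty$, respectively,*

$$\sup_{n,k}C(n,p,k)=\Big(\frac12+o(1)\Big)\Big(\frac p{\log p}\Big)^{1/4},\qquad\sup_{p,k}C(n,p,k)=(1+o(1))\sqrt{\frac n{2\log n}}.$$

The two descriptions of the Elastic Net thus agree up to a constant when the penalty is close to the LASSO ($k$ bounded) or to Ridge regression ($p/k$ bounded). Between these extremes, they can differ by a power of the dimension.

## 3 Error bounds in the linear mixed model

Consider an LMM with $m$ domains and $q$ random effects per domain,

$$y=X\beta^*+Zb+e,\qquad b\sim\mathcal N(0,I_m\otimes\Psi),\qquad e\sim\mathcal N(0,\sigma^2I_n).$$

Here $b$ and $e$ are independent, and $X$ and $Z$ are deterministic. In place of $X$, we observe $\tilde X=X+D$.

Let $V=Z(I_m\otimes\Psi)Z'+\sigma^2I_n$ and $A=\sigma V^{-1/2}$. We assume that $\Psi/\sigma^2$, and hence $A$, is known. The matrix $A$ has spectral norm at most one and acts as the identity on the null space of $Z'$. Therefore $\nu=\|A\|_F$ satisfies $n-mq\le\nu^2\le n$.

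By (3), the min–max estimator is

$$\hat\beta\in\operatorname*{argmin}_\beta\max_{A\Delta\in\mathbb U}\|A(y-(\tilde X+\Delta)\beta)\|_2=\operatorname*{argmin}_\beta\ \|A(y-\tilde X\beta)\|_2+h(\beta),\tag{9}$$

and the same holds with $\mathbb S$ in place of $\mathbb U$. From now on, either radius may be zero. If $\hat\beta$ and its weighted residual $\hat r$ are nonzero, the optimality conditions show that $\hat\beta$ is a usual Elastic Net solution. Its parameters are $\lambda_1=2\varphi_1\|\hat r\|_2$ and $\lambda_2=\varphi_2\|\hat r\|_2/\|\hat\beta\|_2$.

We say that a set *covers* the errors if it contains $AD$. The true design is then among those considered in (9), and

$$\|AD\beta\|_2\le h(\beta)\qquad\text{for all }\beta.\tag{10}$$

A bound of this form underlies the conservative mean squared error estimator of Burgard et al. (2021). The two sets need very different radii to cover ordinary noise.

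**Proposition 3** *Let $n\to\infty$ with $p\ge n$ and $mq\le n/2$. Let $D$ have independent $\mathcal N(0,\tau^2)$ entries, where $\tau=\tau_n>0$. With probability tending to one, the following hold.*

*(i) $AD\in\mathbb U\big(\tau\sqrt{2\log p},\ \tau(\nu+n^{1/4})\big)$.*

*(ii) All radii with $AD\in\mathbb S(\varphi_1,\varphi_2)$ satisfy, for every $s\ge1$,*

$$\varphi_1\sqrt s+\varphi_2\ge\tau(\nu-1)\min\{\sqrt s,\sqrt{p/n}\}.$$

*In addition, $\|AD\beta\|_2=(1+o_P(1))\tau\nu$ for any deterministic sequence of unit vectors $\beta$.*

See Appendix 6 for the proof. Suppose that $\beta^*$ has $s$ nonzero entries, each of modulus $s^{-1/2}$, and that $s\log p=o(n)$. Then $h(\beta^*)=\varphi_1\sqrt s+\varphi_2$. With the radii in (i), the bound (10) is asymptotically exact at $\beta^*$. With any radii for which $\mathbb S$ covers the errors, it is too large by a factor of at least $(1-o_P(1))\min\{\sqrt s,\sqrt{p/n}\}$.

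## 4 Consistency

Large radii also shrink the estimator. We therefore ask when covering the errors is compatible with consistency. Burgard et al. (2021) study a fixed number of covariates, where $C$ is bounded by Proposition 1. We let $p$ grow with $n$.

**Assumption 1** We have $p\ge n$ and $mq\le n/2$, and $\sigma>0$ is fixed. The vector $\beta^*$ has at most $s\ge1$ nonzero entries, with $\|\beta^*\|_2\le1$ and $s\log p=o(n)$.

**Assumption 2** There are constants $\kappa,K>0$ such that, for all $\gamma\in\mathbb R^p$,

$$\kappa\sqrt n\|\gamma\|_2-K\sqrt{\log p}\,\|\gamma\|_1\le\|AX\gamma\|_2\le K\sqrt n\|\gamma\|_2+K\sqrt{\log p}\,\|\gamma\|_1.$$

Assumption 2 is a restricted eigenvalue condition, in the form established for Gaussian designs by Raskutti et al. (2011).

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\hat\beta$ be any solution of (9).*

*(a) Take deterministic radii with $\varphi_1\ge16K\sqrt{\log p}$ and $\eta=(\varphi_1\sqrt s+\varphi_2)/\sqrt n\to0$. If $2AD\in\mathbb U(\varphi_1,\varphi_2)$ with probability tending to one, then $\|\hat\beta-\beta^*\|_2=O_P(\eta)$. The matrix $D$ may depend on $b$ and $e$.*

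*(b) Let $D$ have independent $\mathcal N(0,\tau^2)$ entries with $\tau\to0$. For $\varphi_1=16K\sqrt{\log p}$ and $\varphi_2=4\tau\sqrt n$, the set $\mathbb U$ covers the errors with probability tending to one, and*

$$\|\hat\beta-\beta^*\|_2=O_P\Big(\sqrt{s\log p/n}+\tau\Big).$$

*(c) Let $D$ have independent $\mathcal N(0,\tau^2)$ entries with $\tau^2\min\{s,p/n\}\to\infty$, and let $\beta^*$ have $s$ entries of modulus $s^{-1/2}$. Take any radii, possibly data-dependent, for which $\mathbb S$ covers the errors with probability tending to one. Then $\|\hat\beta-\beta^*\|_2\ge1-o_P(1)$.*

The proof is given in Appendix 7. Part (a) adapts the usual analysis of the square-root LASSO (Belloni et al. 2011).

Parts (b) and (c) apply together, for instance, when $p=n^2$, $s=\lfloor\sqrt n\rfloor$ and $\tau=n^{-1/8}$. Covering by $\mathbb U$ then permits the rate $n^{-1/8}$. Covering by $\mathbb S$ leaves an estimator that is asymptotically no better than zero. Since a radius may vanish, (c) also applies to the LASSO and to Ridge regression with their own uncertainty sets.

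Part (c) concerns the cost of covering the errors. Estimators that do not need to cover them can be consistent, particularly when the error covariance is known (Loh and Wainwright 2012; Belloni et al. 2017).

## 5 Conclusion

The uncertainty set of the Elastic Net is strictly larger than the sum of the LASSO and Ridge sets whenever $n,p\ge2$ and both radii are positive. Theorem 1 gives the asymptotic size of the gap wherever it diverges. Gaussian noise attains this size, so the additional perturbations include errors of an ordinary kind. In the setting of Theorem 2, they allow the Elastic Net to cover the errors and remain consistent where neither of its components can.

Two questions remain open. We have not found the exact value of $C(n,p,k)$ for finite $n,p\ge2$. The statistical results also take the variance ratios as known, and extending them to ratios estimated from contaminated data requires further work.

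## Appendix 1: Proof of Proposition 1

Both sets are compact and contain nonzero matrices, so $\mathbb S\subseteq\mathbb U$ gives $C\ge1$.

Let $\Delta\in\mathbb U$. Its columns have length at most $\varphi_1+\varphi_2=(1+\sqrt k)\varphi_1$. Its spectral norm is at most $\varphi_1\sqrt p+\varphi_2=(1+\sqrt{p/k})\varphi_2$. This proves two of the upper bounds.

For the third, let $E$ be obtained by truncating the entries of $\Delta$ to $[-\varphi_1,\varphi_1]$, and put $F=\Delta-E$. The columns of $E$ have length at most $\sqrt n\varphi_1$. By (5), the rows of $F$ have length at most $\varphi_2$, so $\|F\|_{op}\le\sqrt n\varphi_2$. Thus $C\le\sqrt n$.

In particular, $C=1$ for $n=1$. For $p=1$, both sets are the Euclidean ball of radius $\varphi_1+\varphi_2$. By monotonicity, it remains to show that $C(2,2,k)>1$. Put

$$\Gamma=\frac15\begin{pmatrix}4&3\\3&4\end{pmatrix},\qquad\Delta=\varphi_1\Gamma+\varphi_2I_2.$$

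The matrix $\Gamma$ is positive definite and has unit columns. For $\gamma\ne0$,

$$\|\Delta\gamma\|_2\le\varphi_1\|\Gamma\gamma\|_2+\varphi_2\|\gamma\|_2\le h(\gamma).$$

The second inequality is strict unless $\gamma$ has only one nonzero entry. In that case $\Gamma\gamma$ is not parallel to $\gamma$, and the first is strict. By compactness, $c\Delta\in\mathbb U$ for some $c>1$.

On the other hand, every $E+F$ as in (1) satisfies

$$\operatorname{tr}\big(\Gamma(E+F)\big)\le2\varphi_1+\varphi_2\operatorname{tr}\Gamma=\operatorname{tr}(\Gamma\Delta).$$

Hence $c\Delta\notin\mathbb S$. ∎

## Appendix 2: Proof of Proposition 2

Let $E$ range over the matrices with columns of length at most $a$. Let $\Omega$ range over the positive semidefinite $n\times n$ matrices of trace one. Both sets are compact and convex. The continuous function

$$f(E,\Omega)=\sum_i(\Delta_i-E_i)'\Omega(\Delta_i-E_i)$$

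is convex in $E$ and linear in $\Omega$. The minimax theorem gives

$$\min_E\|\Delta-E\|_{op}^2=\min_E\max_\Omega f(E,\Omega)=\max_\Omega\min_Ef(E,\Omega).$$

It therefore suffices to find, for each $\Omega$, an $E$ with $f(E,\Omega)\le t^2$.

Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $\Omega$, and put $\omega_{n+1}=0$. Let $P_r$ project onto the first $r$ vectors of a corresponding orthonormal eigenbasis, with $P_0=0$. Then

$$\Omega=\sum_{r=1}^nc_rP_r,\qquad c_r=\omega_r-\omega_{r+1}\ge0,\qquad\sum_rrc_r=1.$$

We claim that for each $d\in\mathbb R^n$ there is an $x$ with $\|x\|_2\le a$ and

$$\|P_r(d-x)\|_2^2\le(\|P_rd\|_2^2-a^2)_+\qquad\text{for all }r\text{ simultaneously}.\tag{11}$$

If $\|d\|_2\le a$, take $x=d$. Otherwise, let $j$ be the first index with $\|P_jd\|_2>a$. Take

$$x=P_{j-1}d+\alpha(P_j-P_{j-1})d,$$

with $\alpha\in[0,1)$ chosen so that $\|x\|_2=a$. For $r<j$, we have $P_r(d-x)=0$. For $r\ge j$, we have $P_rx=x$ and

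$$x'P_r(d-x)=\alpha(1-\alpha)\|(P_j-P_{j-1})d\|_2^2\ge0.$$

Hence $\|P_rd\|_2^2\ge a^2+\|P_r(d-x)\|_2^2$, which proves (11).

Choose each $E_i$ in this way for $d=\Delta_i$. By (11) and (6),

$$f(E,\Omega)\le\sum_rc_r\sum_i(\|P_r\Delta_i\|_2^2-a^2)_+\le t^2\sum_rrc_r=t^2.$$

For the converse, let $\Delta=E+F$ be a splitting with radii $a/\sqrt2$ and $t/\sqrt2$. Then $\|P\Delta_i\|_2^2\le a^2+2\|PF_i\|_2^2$. The left side of (6) is therefore at most $2\|PF\|_F^2\le t^2\operatorname{rank}(P)$. ∎

## Appendix 3: Proof of Lemma 1

We use two standard facts (Adler and Taylor 2007, Chap. 2).

- *Sudakov–Fernique inequality.* If two almost surely bounded Gaussian processes have the same mean function, and all increment variances of the first are at most those of the second, then the expected supremum of the first is at most that of the second.
- *Gaussian concentration.* A 1-Lipschitz function of a standard normal vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

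Let $\gamma$ range over unit vectors of $\mathbb R^p$, and $w$ over the vectors $A'u$ with $\|u\|_2=1$. Put

$$\Phi(G)=\max_{w,\gamma}\big(w'G\gamma-a\|\gamma\|_1\big).$$

Then $AG\in\mathbb U(a,\varphi_2)$ if and only if $\Phi(G)\le\varphi_2$. Since $\|w\|_2\le1$, the function $\Phi$ is 1-Lipschitz, and

$$\|w\gamma'-\bar w\bar\gamma'\|_F^2=\|w-\bar w\|_2^2+(w'\bar w)\|\gamma-\bar\gamma\|_2^2\le\|w-\bar w\|_2^2+\|\gamma-\bar\gamma\|_2^2.$$

We may thus compare with the process $w'g+\gamma'z-a\|\gamma\|_1$, where $g$ and $z$ are independent standard normal vectors. By (4) and Jensen's inequality,

$$\mathrm E\,\Phi(G)\le\|A\|_F+\big(p\,\mathrm E(|z_1|-a)_+^2\big)^{1/2}.$$

Moreover,

$$\mathrm E(|z_1|-a)_+^2=\sqrt{2/\pi}\int_0^\infty x^2e^{-(x+a)^2/2}\,dx\le e^{-a^2/2}.$$

Gaussian concentration completes the proof. ∎

## Appendix 4: Proof of Theorem 1

Fix $\delta\in(0,1/2)$. Throughout, $N$ exceeds a threshold that depends only on $\delta$. Put

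$$\varepsilon_1=\max\{\sqrt{1/k},\sqrt{2L/n}\},\qquad\varepsilon_2=\sqrt{2Lk/p},\qquad\varepsilon=\varepsilon_1+\varepsilon_2.$$

By the definition of $N$,

$$N^{-1/2}\le\varepsilon\le\sqrt{8L/N}.\tag{12}$$

**Step 1: a spherical tail bound.** Set $T=\sqrt{2(1-\delta)L}$ and $R=N^{1/2-\delta/4}$. Let $\zeta_r=\sqrt r\,|u_1|$, where $u$ is uniform on the unit sphere of $\mathbb R^r$. We claim that

$$\mathrm E(\zeta_r-x)_+^2\ge R^{-2}\qquad\text{for all }r\ge1\text{ and }0\le x\le\min\{T,\sqrt r/R\}.\tag{13}$$

If $r\le R^2/4$, then $x\le1/2$. We have $\mathrm E\zeta_r^2=1$ and $\zeta_r\le x+(\zeta_r-x)_+$. Minkowski's inequality gives $\mathrm E(\zeta_r-x)_+^2\ge1/4\ge R^{-2}$.

Now let $r>R^2/4$. The density of $\zeta_r$ on $[0,\sqrt r]$ is $b_r(1-z^2/r)^{(r-3)/2}$, where $b_r\to\sqrt{2/\pi}$ as $r\to\infty$. Since $\log(1-v)\ge-v-v^2$ for $0\le v\le1/2$, the density is at least $b_r\exp(-z^2/2-z^4/(2r))$ when $z^2\le r/2$.

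As $(T+2)^4/R^2\to0$, the density is at least $\frac12e^{-(T+2)^2/2}$ on $[T+1,T+2]$. Therefore

$$\mathrm E(\zeta_r-x)_+^2\ge\tfrac12e^{-(T+2)^2/2}=\tfrac12N^{-1+\delta}e^{-2T-2}\ge N^{-1+\delta/2}=R^{-2}.$$

**Step 2: long projected columns.** Take $\varphi_1=1$, $\varphi_2=\sqrt k$ and $\Delta\in\mathbb U(1,\sqrt k)$. Let $P$ be an orthogonal projection of rank $r\ge1$, and put $\ell_i=\|P\Delta_i\|_2$. Call $i$ *long* if $\ell_i>\max\{R,\sqrt r/T\}$.

Let $u$ be uniform on the unit sphere of the range of $P$. Then $|u'\Delta_i|$ has the law of $\ell_i\zeta_r/\sqrt r$. Taking expectations in (5) gives

$$k\ge\sum_{i\text{ long}}\frac{\ell_i^2}r\,\mathrm E\Big(\zeta_r-\frac{\sqrt r}{\ell_i}\Big)_+^2.$$

The bound (13) applies to each term. Hence

$$\sum_{i\text{ long}}\ell_i^2\le R^2kr.\tag{14}$$

**Step 3: two splittings.** Put $c=(1-\delta)^{-1/2}$. First take $a=\max\{R,\sqrt n/T\}$ in (6). Only long indices contribute, so (14) and Proposition 2 give $\Delta\in\mathbb S(a,R\sqrt k)$. We also have $\Delta\in\mathbb S(1+\sqrt k,0)$ by Appendix 1. Since $\min\{\sqrt k,\sqrt n/T\}\le c/\varepsilon_1$, one of these inclusions implies

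$$\Delta\in\mathbb S\big(R+c/\varepsilon_1,\ R\sqrt k\big).\tag{15}$$

Next take $a=R$ in (6). An index that is not long contributes at most $r/T^2$. By (14),

$$\sum_i(\ell_i^2-R^2)_+\le(R^2k+p/T^2)\,r.$$

Since $\sqrt p/T=c\sqrt k/\varepsilon_2$, Proposition 2 gives

$$\Delta\in\mathbb S\big(R,\ (R+c/\varepsilon_2)\sqrt k\big).\tag{16}$$

Average the splittings (15) and (16) with weights $\varepsilon_1/\varepsilon$ and $\varepsilon_2/\varepsilon$. The result is a splitting with radii $R+c/\varepsilon$ and $(R+c/\varepsilon)\sqrt k$. By (12),

$$\varepsilon\,C(n,p,k)\le c+R\varepsilon\le(1-\delta)^{-1/2}+\sqrt{8L}\,N^{-\delta/4}.\tag{17}$$

**Step 4: the lower bound.** Now put

$$a=\sqrt{2(1+\delta)L},\qquad n_0=\min\{n,\lfloor2Lk\rfloor\},\qquad p_0=\min\{p,\lceil kN^{1+\delta}\rceil\}.$$

Both $n_0$ and $p_0$ are at least $N$. Let $G$ be a standard Gaussian $n_0\times p_0$ matrix. We have

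$$\sqrt{n_0}+\sqrt{p_0}\,e^{-a^2/4}+2\le\sqrt{2Lk}+\sqrt{2k}+2\le a\sqrt k.$$

By Lemma 1, $G\in\mathbb U(a,a\sqrt k)$ with probability at least $1-e^{-2}$. By the law of large numbers, $\|G\|_F\ge(1-\delta)\sqrt{n_0p_0}$ with probability above $1/2$. Fix a realization with both properties.

Since $C(n_0,p_0,k)\le C(n,p,k)$, inequality (7) yields

$$\frac{1-\delta}{C(n,p,k)}\le\frac a{\sqrt{n_0}}+a\sqrt{\frac k{p_0}}.$$

The first term is at most $(1+\delta)\varepsilon_1$. The second is at most $(1+\delta)\varepsilon_2+aN^{-(1+\delta)/2}$, and $aN^{-(1+\delta)/2}\le\delta\varepsilon$ by (12). Consequently,

$$\varepsilon\,C(n,p,k)\ge\frac{1-\delta}{1+2\delta}.\tag{18}$$

As $\delta$ was arbitrary, (17) and (18) prove the theorem. ∎

## Appendix 5: Proof of Corollary 1

We keep the notation $\varepsilon_1,\varepsilon_2,\varepsilon$ and fix $\delta\in(0,1/2)$.

Let $p\to\infty$. If $N\le p^{1/2-\delta}$, Proposition 1 gives $C\le1+p^{1/4-\delta/2}$, which is of smaller order than the claimed value. Otherwise Theorem 1 applies, and $2L\ge(1-2\delta)\log p$. The inequality of arithmetic and geometric means gives

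$$\varepsilon\ge\sqrt{1/k}+\sqrt{2Lk/p}\ge2(2L/p)^{1/4}.$$

Letting $\delta\to0$ proves the upper bound. It is attained for $n=p$ and $k=\sqrt{p/\log p}$, where $\varepsilon_1$ and $\varepsilon_2$ are both asymptotic to $(\log p/p)^{1/4}$.

Let $n\to\infty$. The case $N\le n^{1-\delta}$ is again negligible by Proposition 1. Otherwise $\varepsilon\ge\sqrt{2(1-\delta)\log n/n}$, which proves the upper bound. It is attained for $k=n$ and $p=n^3$. ∎

## Appendix 6: Proof of Proposition 3

Write $D=\tau G$. Part (i) is Lemma 1 with $a=\sqrt{2\log p}$ and $t=n^{1/4}-1$.

For a standard normal vector $g$, the variable $\|Ag\|_2^2$ has mean $\nu^2$ and variance $2\operatorname{tr}(A^4)\le2\nu^2$. Since $\nu^2\ge n/2$, Chebyshev's inequality proves the final assertion of the proposition.

The variable $\|AG\|_F^2/p$ is an average of $p$ independent copies of $\|Ag\|_2^2$. It therefore equals $\nu^2+O_P(\nu/\sqrt p)$, and exceeds $(\nu-1)^2$ with probability tending to one. On this event, (7) shows that $AD\in\mathbb S(\varphi_1,\varphi_2)$ implies

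$$\varphi_1+\varphi_2\sqrt{n/p}\ge\tau(\nu-1).$$

Multiplying by $\min\{\sqrt s,\sqrt{p/n}\}$ proves (ii). ∎

## Appendix 7: Proof of Theorem 2

**Part (a).** We have $Ay=AX\beta^*+\sigma\xi$ with $\xi\sim\mathcal N(0,I_n)$. Put $\rho=\sigma\|\xi\|_2$ and $u=\xi/\|\xi\|_2$. For large $n$, the columns of $AX$ have length at most $2K\sqrt n$. With probability tending to one,

$$\tfrac12\sqrt{3n}\le\|\xi\|_2\le2\sqrt n,\qquad\|X'A\xi\|_\infty\le2K\sqrt{3n\log p},\qquad2AD\in\mathbb U.$$

The middle inequality follows from a Gaussian union bound. We work on this event, where for all $\gamma$

$$|u'AX\gamma|\le\tfrac14h(\gamma),\qquad\|AD\gamma\|_2\le\tfrac12h(\gamma).\tag{19}$$

The symbol $\lesssim$ hides constants that depend only on $\sigma$, $\kappa$ and $K$.

Let $\theta=\hat\beta-\beta^*$ and $H=h(\beta^*)\le\sqrt n\eta$. For large $n$, we have $H\le\rho$. The weighted residuals at $\hat\beta$ and $\beta^*$ are $\hat r=\rho u-\hat w$ and $r^*=\rho u-w^*$, where

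$$\hat w=AX\theta+AD\hat\beta,\qquad w^*=AD\beta^*.$$

By (19), $\|w^*\|_2\le H/2$ and $|u'(\hat w-w^*)|\le\frac34h(\theta)$. Also,

$$\|r^*\|_2\le\frac{\|r^*\|_2^2+\rho^2}{2\rho}\le\rho-u'w^*+\frac{H^2}{8\rho}.$$

Put $Q=\|\hat r\|_2-u'\hat r\ge0$. Optimality gives $\|\hat r\|_2+h(\hat\beta)\le\|r^*\|_2+H$, and hence

$$Q\le\tfrac34h(\theta)+H-h(\hat\beta)+\frac{H^2}{8\rho}.\tag{20}$$

Since $h(\hat\beta)\ge h(\theta)-H$, it follows that $h(\theta)\le9H$ and $h(\hat\beta)\le10H$.

The sparsity of $\beta^*$ and the triangle inequality give

$$\|\theta\|_1+\|\beta^*\|_1-\|\hat\beta\|_1\le2\sqrt s\|\theta\|_2,\qquad\|\theta\|_2+\|\beta^*\|_2-\|\hat\beta\|_2\le2\|\theta\|_2.$$

Thus (20) yields $Q\lesssim\sqrt n(\eta\|\theta\|_2+\eta^2)$.

The components of $\hat w$ and $-\hat r$ orthogonal to $u$ coincide. Moreover, $|u'\hat w|\le8H$ and $\|\hat r\|_2\le\rho+\frac32H\lesssim\sqrt n$. Hence

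$$\|\hat w\|_2^2=(u'\hat w)^2+\|\hat r\|_2^2-(u'\hat r)^2\le64H^2+2\|\hat r\|_2Q\lesssim n(\eta\|\theta\|_2+\eta^2).$$

Finally, Assumption 2 gives

$$\kappa\sqrt n\|\theta\|_2\le\|\hat w\|_2+\|AD\hat\beta\|_2+h(\theta)\le\|\hat w\|_2+14H.$$

Therefore $\|\theta\|_2^2\lesssim\eta\|\theta\|_2+\eta^2$, so that $\|\theta\|_2\lesssim\eta$.

**Part (b).** For large $n$, the stated radii are at least twice those in Proposition 3(i). Part (a) applies with $\eta=16K\sqrt{s\log p/n}+4\tau$.

**Part (c).** We have $|\hat\beta'\beta^*|\le\min\{\|\hat\beta\|_1/\sqrt s,\ \|\hat\beta\|_2\}$. Comparing the objective in (9) at $\hat\beta$ and at zero gives

$$(\varphi_1\sqrt s+\varphi_2)\,|\hat\beta'\beta^*|\le h(\hat\beta)\le\|Ay\|_2=O_P(\sqrt n),$$

where the last step uses Assumptions 1 and 2. Proposition 3(ii) holds for all covering radii at once, so $(\varphi_1\sqrt s+\varphi_2)/\sqrt n\to\infty$ in probability. Thus $\hat\beta'\beta^*=o_P(1)$. Since $\|\beta^*\|_2=1$,

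$$\|\hat\beta-\beta^*\|_2\ge1-\hat\beta'\beta^*=1-o_P(1).\qquad∎$$
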